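# Approximate Maximum Flows in Undirected Graphs with Poly(log log) Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized algorithm for approximate maximum flow in an undirected graph with $m$ edges and arbitrary positive capacities. Given a value $F$ for which a feasible $st$-flow exists, and $1/\mathrm{poly}(m)\le\epsilon\le 1/2$, it finds a feasible flow of value at least $(1-\epsilon)F$ in expected time
$$O\Big(\frac m\epsilon\,\log\log m\,\log^2\frac{\log m}{\epsilon}\Big),$$
counting real operations at unit cost. For $\epsilon\ge 1/\mathrm{polylog}(m)$ this is $O(m(\log\log m)^3/\epsilon)$. Lee, Rao and Srivastava solved the uncapacitated problem in time $O(\frac1\epsilon\sqrt{m/F}\cdot m\log^2n)$, and the best previous bound we know for constant $\epsilon$ is $O(m\log^{9/2}n\log\log n)$.

If $F$ is not supplied, an additional $O(m(\log\log m)^5)$ time gives a $(1-\epsilon)$-approximately maximum flow with probability at least $2/3$. If $F$ is supplied, a simpler variant runs in expected time $O((m+n\log^{O(1)}m)/\epsilon)$ on $n$ vertices. For constant $\epsilon$ this is linear once the average degree exceeds a fixed power of $\log m$.

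**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Maximum flow, random trees, projections, coordinate methods

## 1. INTRODUCTION

Undirected maximum flow has been a main test case for numerical methods in graph algorithms. Lee, Rao and Srivastava [LRS13] treated it as the search for a point common to the $\ell_\infty$ ball and an affine space of flows. In an uncapacitated graph that admits a flow of value $F$, their algorithm finds one of value $(1-\epsilon)F$ in time $O(\frac1\epsilon\sqrt{m/F}\cdot m\log^2n)$. Later work exchanged the factor $\sqrt{m/F}$ for more powers of $\log n$. The smallest powers we know are due to Vaughn [Vau26], whose running time for polynomially bounded capacities is
$$O\Big(\frac{m\log^{9/2}n\,\log\log n}{\sqrt\epsilon}+\frac{m\log^3n\,\log\log n}{\epsilon}\Big).$$

In this paper we return to Euclidean projections and replace all powers of $\log n$ by powers of $\log\log m$. The procedure keeps a vector that respects the capacities but may violate conservation. It draws a random hierarchy of cuts and moves the vector a short distance, so that in expectation nearly the right amount of flow crosses each of these cuts. It then enlarges the capacities slightly and starts again with a new hierarchy.

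A single hierarchy does not certify that the vector is close to a flow. Repairing the remaining imbalance along the hierarchy may overload some edges badly. However, the *expected* load of this repair is small on every edge. The mean of the new vector is therefore close to a true flow of almost the same congestion, although we never compute that mean. The squared distance from the new vector to this flow is essentially its variance, which is a fraction of the old squared distance. After $O(\log(\frac{\log m}{\epsilon}))$ rounds, the distance is so small that we can afford a final cleanup with polylogarithmic overhead.

Two ingredients make a round cheap. First, the coarse levels of the hierarchy amplify errors, but they contain so few cuts that we can enforce those cuts to much higher precision. Second, our projection routine spends extra work only on constraints that keep being violated. This avoids the factor $\log n$ that usually comes with an $\ell_\infty$ guarantee.

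The main result is Theorem 3. Corollary 2 removes the need to know $F$, and Theorem 4 gives the bound for denser graphs.

### 1.1 Related Work

Christiano et al. [CKM+11] introduced the use of electrical flows for approximate maximum flow. Sherman [She13] and Kelner et al. [KLOS14] obtained time $m^{1+o(1)}/\epsilon^2$. Peng [Pen16], building on [RST14], made the overhead polylogarithmic, and Sherman [She17] obtained $\tilde O(m/\epsilon)$. Sidford and Tian [ST18] improved this on dense graphs using coordinate methods.

Exact maximum flow can be computed in time $m^{1+o(1)}$ [CKL+22], and a recent preprint of Wice [Wic26] gives expected time $m\log^{O(1)}m$. Both results allow directed graphs with polynomially bounded integer capacities. The latter algorithm is faster than ours once $1/\epsilon$ exceeds a large enough power of $\log m$.

We borrow several ideas.

- Overheads of $\mathrm{poly}(\log\log n)$ were obtained for Laplacian systems by Jambulapati and Sidford [JS21]. Like [CKM+14], they use preconditioners that are good only in expectation.
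- Our hierarchy follows the tree packings of Räcke [Räc08] and Mądry [Mad10]. Its forests combine the construction of [AKPW95] with random shifts [MPX13], capped as in [FGV21].
- Our coordinate update is a stochastic primal-dual hybrid gradient step [CERS18, LM18], to which we add a rule for resetting and reweighting constraints. Adaptive sampling rates also appear in [ST18, Wic26].
- Running an expensive construction on a reduced graph is the device of [Pen16, Vau26].

## 2. PRELIMINARIES AND NOTATION

Real arithmetic, comparisons, rounding, logarithms, exponentials and uniform random draws have unit cost. We assume that $m$ exceeds a large constant and that there are no isolated vertices. We omit floors and ceilings of large parameters. An unmarked norm is Euclidean, and absolute values and inequalities of vectors are entrywise.

### 2.1 Cuts and Flows

Let $G=(V,E)$ be a connected loopless multigraph with at most $m$ edges. We take the capacities $c_e$ to be positive integers bounded by $\mathrm{poly}(m)$. The first step of Maxflow reduces the general case to this one.

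Orient the edges arbitrarily. We measure flow in units of capacity: a vector $f\in\mathbf R^E$ sends $c_ef_e$ along $e$. Its *congestion* is $\|f\|_\infty$, and it is *feasible* if this is at most 1. Write $\operatorname{div}f$ for its vector of net outflows. A *demand* is a vector $d\in\mathbf R^V$ with sum zero, and $f$ *routes* $d$ if $\operatorname{div}f=d$. For a nonempty proper subset $S\subset V$, let $\partial S$ be the set of edges leaving $S$. The *imbalance* of $d$ on $S$ is $|d(S)|/c(\partial S)$.

Contraction deletes loops. We identify vertex sets of a contracted graph with the corresponding subsets of $V$.

### 2.2 Cut Systems

Consider a laminar family of nonempty proper vertex sets in a contraction of $G$ with $n'$ vertices. Its *depth* $D$ is the largest number of sets containing one vertex. We need a sparse way to say that the correct amount of flow crosses each set.

The sets containing a vertex $v$ form a chain, and an edge at $v$ leaves some number of the smallest sets in this chain. Group the edges at $v$ by this number, ignoring those for which it is zero. Call the nonempty groups *bundles*. Each $\partial S$ is then a disjoint union of bundles at vertices of $S$, and we write $B\sim S$ for these bundles.

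Introduce a variable $x_e$ for each edge and $x_B$ for each bundle. For a demand $d$, impose the equations
$$\frac12\Big(x_B-\sum_{e\in B}\pm\frac{c_e}{c(B)}x_e\Big)=0,\qquad \sum_{B\sim S}\frac{c(B)}{c(\partial S)}x_B=\frac{d(S)}{c(\partial S)}.$$
The sign is positive when $e$ is oriented away from the bundle's vertex.

Every row has $\ell_1$ norm one. An edge variable occurs in at most two rows, and a bundle variable in at most $D+1$. There are $O(n'D)$ rows and $O(m+n'D^2)$ nonzeros. Lowest common ancestor queries construct the system in time $O(m+n'D^2)$.

The *cut system* $Ax=y$ of $L$ laminar families is the union of their systems, with the edge variables $x_E$ shared. Only $y$ depends on $d$.

**FACT 1.** *(i) If $x_E$ routes $d$, then it extends to a solution $x$ with $\|x\|_\infty=\|x_E\|_\infty$ and $\|x\|^2\le3L\|x_E\|^2$.*

*(ii) For any $x$, put $\rho=|Ax-y|$. The imbalance of $d-\operatorname{div}x_E$ on a set $S$ of any of the families is at most*
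$$\rho_S+2\sum_{B\sim S}\frac{c(B)}{c(\partial S)}\rho_B .$$

For (i), each $x_B$ is a weighted average of signed edge variables, and each edge lies in at most $2L$ bundles. Part (ii) is the triangle inequality.

### 2.3 Sparsification and Crude Routing

Call $\lambda_e>0$ a *connectivity estimate* if every cut containing $e$ has capacity at least $\lambda_e$. We use the following two results.

**THEOREM 1 ([RST14, Pen16]).** *There is a constant $C_0$ with the following property. In a connected graph with $m'\le m$ edges and integer capacities at most $\mathrm{poly}(m)$, each of these tasks can be done with high probability in time $O((m'+\sqrt m)\log^{C_0}m)$.*

*(i) Find a laminar family of depth at most $\log^{C_0}m$ such that every demand with imbalance at most $\delta$ on all its sets can be routed with congestion $\delta\log^{C_0}m$.*

*(ii) Route a given demand with at most twice the optimal congestion.*

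The term $\sqrt m$ lets us pad a very small graph with pendant edges.

**THEOREM 2 ([FHHP11]).** *Given connectivity estimates, regard each edge $e$ as $c_e$ unit edges. Keep each of these independently with probability $p_e=\min(1,C_1\log^2m/\lambda_e)$, for a suitable constant $C_1$, and give it weight $1/p_e$. With high probability, all cuts are preserved within a factor of two.*

Suitable estimates come from the linear time algorithm of Nagamochi and Ibaraki [NI92]. It partitions an uncapacitated multigraph into forests so that every cut containing an edge of the $j$th forest has at least $j$ edges.

**LEMMA 1.** *Given $k\ge2$ and a contraction of $G$ with $n'$ vertices, we can find connectivity estimates with $\lambda_e\le kc_e$ and*
$$\sum_e c_e/\lambda_e=O(n'\log^2k+m/k).$$
*The running time is both $O(m\log\log m)$ and $O(m+n'\log m)$.*

PROOF. For each $i$, contract the edges of capacity at least $2^ik$, and apply [NI92] to the edges with $2^i\le c_e<2^{i+1}$. Let $j_e$ be the index of the forest containing $e$, with $j_e=\infty$ if $e$ has become a loop. Set $\lambda_e=2^i\min(j_e,k)$. A cut containing $e$ contains either a contracted edge or at least $j_e$ edges of this class, so the estimate is valid.

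Let $r_i$ be the size of a spanning forest of the edges of capacity at least $2^i$. Each forest of class $i$ has at most $r_i-r_{i+\lceil\log_2k\rceil}$ edges, and these differences sum to $O(n'\log k)$. Summing $c_e/\lambda_e\le2/\min(j_e,k)$ gives the bound. The contractions are done by union-find, in decreasing order of $i$. □

**COROLLARY 1 (CRUDE ROUTING).** *There is a constant $C$ such that, for a contraction of $G$ with $n'$ vertices, we can build a laminar family of depth at most $\log^Cm$ in expected time $O(m+n'\log^Cm)$. With probability at least $3/4$, the family has the following property. Given any demand with imbalance at most $\delta$ on all its sets, we can route it with congestion $\delta\log^Cm$, in the same expected time and with probability at least $3/4$.*

PROOF. Apply Lemma 1 with $k=\log^{C_0+2}m$. Let $H$ consist of the edges that retain a copy in Theorem 2, with their original capacities. Its expected size is $O(m/\log^{C_0}m+n'\log^3m)$.

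By a Chernoff bound, with high probability every edge has sampled weight $O(\log m)(c_e+1/p_e)=O(k\log m)c_e$. Hence every cut of $H$ has at least a $1/O(k\log m)$ fraction of its original capacity. Now apply Theorem 1 to $H$. A flow in $H$ is also a flow of the same congestion in the given graph. □

## 3. THE FLOW ALGORITHM

The algorithm has a projection phase and a cleanup phase. For a demand $b$, define
$$\mathfrak F_a=\{f:\operatorname{div}f=b,\ \|f\|_\infty\le a\}.$$
Each round of the first phase halves the expected squared distance to $\mathfrak F_a$ while increasing $a$ slightly. The second phase turns a vector close to $\mathfrak F_a$ into an exact routing.

We first state the guarantees of the three subroutines. The random hierarchy is constructed in Section 5.

**LEMMA 2 (RANDOM HIERARCHY).** *In expected time $O(m(\log\log m)^2)$, the algorithm* Sample *produces $L=O(\log\log m)$ laminar families, where $L$ depends only on $m$. Their cut system $A$ has $O(mL)$ nonzeros. The algorithm also produces numbers $\alpha_i\ge1$ and $\beta_i\ge\alpha_i^3$ for the rows, and implicitly a nonnegative matrix $M$, with these properties.*

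*(a) Each column meeting row $i$ has at most $L\alpha_i$ nonzeros, and $\mathbf E\sum_i\alpha_i\beta_i=O(m)$.*

*(b) For all $d$ and $x$, the demand $d-\operatorname{div}x_E$ is routed by a flow $h$ with $|h|\le M|Ax-y|$.*

*(c) For every edge $e$ and every row $i$,*
$$\mathbf E\sum_{i'}M_{ei'}/\alpha_{i'}\le1\qquad\text{and}\qquad \alpha_i\sum_{e'}M_{e'i}\le\beta_i^2 .$$

The projection routine is analyzed in Section 4. It returns two vectors with the same mean. One lies in the prescribed box, and the other nearly satisfies the equations.

**LEMMA 3 (APPROXIMATE PROJECTION).** *Let $Ax=y$ be a cut system with at most $Z$ nonzeros and at most $Z$ columns. Let $\alpha_i\ge1$ and $\beta_i\ge\alpha_i^3$, and suppose that each column meeting row $i$ has at most $L\alpha_i$ nonzeros. Let $I_j\subseteq[-4,4]$ be closed intervals containing zero, and suppose that some $x^*\in\prod_jI_j$ solves the system. For $0<\sigma\le1$ and $\kappa\ge0$, put*
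$$W=\|x^*\|^2+\tfrac\kappa2\|x^*_E\|^2.$$
*Without knowing $x^*$, the algorithm* Project *returns random vectors $\tilde x$ and $\hat x$ such that:*

*(a) $\tilde x\in\prod_jI_j$, each $\hat x_j$ is within $4\sigma$ of $I_j$, and $\mathbf E\tilde x=\mathbf E\hat x$;*

*(b) $2\kappa\,\mathbf E\langle\tilde x_E,\tilde x_E-x_E^*\rangle\le\|x^*\|^2$;*

*(c) $|(A\hat x-y)_i|\le34\sigma/\alpha_i$ for all $i$, and $\mathbf E\sum_i\beta_i^2(A\hat x-y)_i^2\le2\sigma^2W$.*

*Its expected running time is $O\big((Z+L\sum_i\alpha_i\beta_i+LW)/\sigma\big)$.*

**LEMMA 4 (CLEANUP).** *Suppose that $\|f\|_\infty\le a\le2$ and $\mathfrak F_a\ne\emptyset$. The algorithm* Cleanup *finds a flow in $\mathfrak F_{a+\epsilon/4}$ in expected time*
$$O(m(\log\log m)^2)+\epsilon^{-2}\operatorname{dist}(f,\mathfrak F_a)^2\log^{O(1)}m .$$

The subroutines are combined as follows. Here $C_2$ is a sufficiently large constant, and $\chi_v$ is the indicator vector of $v$.

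> **Algorithm Maxflow**
>
> Input: graph $G$, terminals $s,t$, value $F$, error $\epsilon$.
>
> 1. Cap the capacities at $F$, round them down to multiples of $\epsilon F/2m$, and delete those that become zero. Keep the component of $s$. Set $b=(1-\epsilon/2)F(\chi_s-\chi_t)$, and use $\epsilon F/2m$ as the unit of capacity.
> 2. Set $J=C_2\log\frac{\log m}{\epsilon}$, $\sigma=\epsilon/(136J)$, $\kappa=12L$, $f=0$ and $a=1$.
> 3. Repeat $J$ times:
>    - Run Sample, and form its cut system for $d=b-\operatorname{div}f$.
>    - Run Project, with $I_e=[-a-f_e,\,a-f_e]$ for edges and $I_B=[-4,4]$ for bundles.
>    - Replace $f$ by $f+\tilde x_E$ and $a$ by $a+34\sigma$.
> 4. Apply Cleanup to $f$. Output the result divided by $1+\epsilon/2$.

**THEOREM 3.** *Let $G$ be an undirected graph with $m$ edges and positive capacities, and let $1/\mathrm{poly}(m)\le\epsilon\le1/2$. If $G$ has a feasible $st$-flow of value $F$, then* Maxflow *returns a feasible $st$-flow of value at least $(1-\epsilon)F$. Its expected running time is*
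$$O\Big(\frac m\epsilon\,\log\log m\,\log^2\frac{\log m}{\epsilon}\Big).$$

PROOF. An acyclic flow of value $F$ sends at most $F$ along any edge, so capping does no harm. Rounding lowers each cut by at most $\epsilon F/2$. After step 1, therefore, $\mathfrak F_1\neq\emptyset$, and the capacities are integers at most $2m/\epsilon$. Throughout step 3 we have $\|f\|_\infty\le a\le1+\epsilon/4$.

Fix the state at the start of a round. Until further notice, expectations are over the random choices of this round. Let $\Lambda=\operatorname{dist}(f,\mathfrak F_a)^2$ and $f'=f+\tilde x_E$. We claim that
$$\mathbf E\operatorname{dist}(f',\mathfrak F_{a+34\sigma})^2\le\Lambda/2.\tag{1}$$

Let $f+x_E^*$ be the point of $\mathfrak F_a$ nearest to $f$. The vector $x_E^*$ does not depend on the hierarchy. By Fact 1, for every hierarchy it extends to a solution $x^*$ in the box with $\|x^*\|^2\le3L\Lambda$. Thus $W\le9L\Lambda$ in Lemma 3.

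Let $h$ be the routing of $d-\operatorname{div}\hat x_E$ given by Lemma 2(b). For the analysis only, define
$$f^\circ=f+\mathbf E(\hat x_E+h)=\mathbf Ef'+\mathbf Eh .$$
The second equality is Lemma 3(a). Every outcome of $f+\hat x_E+h$ routes $b$, so $f^\circ$ does too.

Put $\rho=|A\hat x-y|$. By Lemmas 2(c) and 3(c),
$$|\mathbf Eh_e|\le\mathbf E\sum_iM_{ei}\rho_i\le34\sigma .$$
Since $\|\mathbf Ef'\|_\infty\le a$, we obtain $f^\circ\in\mathfrak F_{a+34\sigma}$. It remains to bound
$$\mathbf E\|f'-f^\circ\|^2=\mathbf E\|\tilde x_E-\mathbf E\tilde x_E\|^2+\|\mathbf Eh\|^2.\tag{2}$$

The mean minimizes expected squared distance. By Lemma 3(b), the first term of (2) is therefore at most
$$\mathbf E\|\tilde x_E-\tfrac12x_E^*\|^2=\frac\Lambda4+\mathbf E\langle\tilde x_E,\tilde x_E-x_E^*\rangle\le\frac\Lambda4+\frac{3L\Lambda}{2\kappa}=\frac{3\Lambda}8 .$$
For the second term, the Cauchy–Schwarz inequality gives
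$$(\mathbf Eh_e)^2\le\Big(\mathbf E\sum_i\frac{M_{ei}}{\alpha_i}\Big)\Big(\mathbf E\sum_iM_{ei}\alpha_i\rho_i^2\Big).$$
Sum over $e$, and use Lemmas 2(c) and 3(c) again. As $J\ge L$,
$$\|\mathbf Eh\|^2\le\mathbf E\sum_i\beta_i^2\rho_i^2\le18\sigma^2L\Lambda\le\Lambda/8 .$$
This proves (1).

Initially $\Lambda\le m$, so after $j$ rounds its unconditional expectation is at most $2^{-j}m$. A round costs $O(m(\log\log m)^2+(Lm+L^2\Lambda)/\sigma)$ in expectation. The total for step 3 is therefore $O(J^2m\log\log m/\epsilon)$. For large $C_2$, the second term in the cost of Cleanup has expectation $O(m)$.

Cleanup routes $b$ with congestion at most $1+\epsilon/2$. The output is thus feasible, and its value is $\frac{1-\epsilon/2}{1+\epsilon/2}F\ge(1-\epsilon)F$. □

**COROLLARY 2.** *If $F$ is not supplied, we can find a feasible flow that is $(1-\epsilon)$-approximately maximum with probability at least $2/3$. The running time is the bound of Theorem 3 plus $O(m(\log\log m)^5)$.*

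PROOF. Maintain a feasible flow of value $F_0$ and a number $\delta$, with the invariant that the optimum is at most $F_0e^\delta$. A widest path, found in linear time [Cam78], gives $\delta=\ln m$.

A *trial* runs Maxflow with $F=F_0e^{\delta/2}$ and error $\min(1/4,\delta/8)$. It is stopped at three times the expected time bound, and its output is checked. If $F$ is attainable, then with probability at least $2/3$ a trial yields a feasible flow of value at least $F_0e^{\delta/4}$.

A *test* runs several trials and keeps such a flow if one appears. It then replaces $\delta$ by $3\delta/4$. The invariant survives unless $F$ was attainable and every trial failed. We stop when $\delta\le\epsilon$.

There are $O(\log\log m)$ tests with $\delta>2$, and we give each $O(\log\log m)$ trials. Among the remaining tests, the $i$th from the end gets $i+1$ trials. Its value of $\delta$ is at least $\epsilon(4/3)^{i-1}$, so these tests together stay within the bound of Theorem 3. The failure probability is at most $o(1)+\sum_{i\ge1}3^{-i-1}<1/3$. □

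## 4. THE PROJECTION ALGORITHM

In this section we prove Lemma 3. Each row accumulates its violation in a number $r_i$. When $|r_i|$ reaches a threshold, the row discards $r_i$, halves the threshold, and has its variables updated more often. The discarded errors form a geometric series, and the resulting drop in a quadratic potential pays for the extra updates.

We describe the algorithm in continuous time. Put $\kappa_j=\kappa$ for edge variables and $\kappa_j=0$ for bundle variables.

> **Algorithm Project**
>
> Start with $x=0$, $r=0$ and $R_i=\sigma/\alpha_i$. Let $\omega_i$ be the least power of two that is at least $\beta_i/\sigma$. In terms of the current state, define
> $$\pi_j=\frac1\sigma+\sum_i\omega_i|A_{ij}|,\qquad \gamma_j=\sum_i\omega_i^2A_{ij}r_i,$$
> $$x_j^+=\operatorname*{argmin}_{v\in I_j}\Big(\gamma_jv+\frac{\kappa_j}2v^2+\frac{\pi_j}2(v-x_j)^2\Big),\qquad\Delta_j=x_j^+-x_j .$$
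> As time $\tau$ runs from 0 to 1:
>
> 1. *Drift.* The vector $r$ moves with velocity $Ax-y$.
> 2. *Update.* Each column $j$ has a Poisson clock of rate $\pi_j$. When it rings, add $\Delta_j/\pi_j$ times column $j$ of $A$ to $r$, and set $x_j=x_j^+$. The values used are those from just before the ring.
> 3. *Reset.* Inspect row $i$ after every update of one of its columns, and at every multiple of $1/\omega_i$. If $|r_i|\ge R_i$, set $r_i=0$, halve $R_i$, and quadruple $\omega_i$.
>
> Output $\tilde x$, the value of $x^+$ at an independent uniformly random time, and
> $$\hat x_j=\int_0^1x_j\,d\tau+\sum_{\text{updates of }j}\Delta_j/\pi_j .$$

PROOF OF LEMMA 3. The inequalities
$$\omega_iR_i\ge1,\qquad\omega_iR_i^2\ge\sigma\alpha_i\tag{3}$$
hold initially and are preserved by resets. Define
$$\Phi=\sum_i\omega_i^2r_i^2+\|x-x^*\|^2 .$$
A reset lowers $\Phi$ by $\omega_i^2r_i^2\ge\omega_i^2R_i^2$. Let $\Psi$ be the total decrease due to resets so far.

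*The potential.* Since $Ax^*=y$, the drift changes $\Phi$ at rate $2\langle\gamma,x-x^*\rangle$. Since $\sum_i\omega_i^2A_{ij}^2\le\pi_j^2$, an update of $j$ changes $\Phi$ by at most
$$\frac{2\gamma_j\Delta_j}{\pi_j}+\Delta_j^2+(x_j^+-x_j^*)^2-(x_j-x_j^*)^2=\frac{2\gamma_j\Delta_j}{\pi_j}+2\Delta_j(x_j^+-x_j^*).$$
This update occurs at rate $\pi_j$. The expected rate of change of $\Phi+\Psi$ is therefore at most
$$2\sum_j(\gamma_j+\pi_j\Delta_j)(x_j^+-x_j^*)\le-2\kappa\langle x_E^+,x_E^+-x_E^*\rangle\le\tfrac\kappa2\|x_E^*\|^2 .$$
The first inequality is the optimality condition for $x_j^+$. Integrating gives
$$\mathbf E[\Phi+\Psi]+2\kappa\,\mathbf E\int_0^1\langle x_E^+,x_E^+-x_E^*\rangle\,d\tau\le\|x^*\|^2,\qquad\mathbf E[\Phi+\Psi]\le W,\tag{4}$$
where $\Phi$ and $\Psi$ are taken at time 1.

To justify the integration, first stop the process at its $N$th reset, so that all rates are bounded. By (3), each reset adds at least one to $\Psi$. The expected number of resets is thus at most $W$, uniformly in $N$. Hence the process almost surely reaches time 1, and (4) follows as $N\to\infty$ by Fatou's lemma and bounded convergence. Part (b) is immediate from (4).

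*Part (a).* The vectors $x$ and $x^+$ always lie in the box. For fixed $j$, the factors $1/\pi_j$ are nonincreasing and at most $\sigma$, and the partial sums of the $\Delta_j$ lie in $[-4,4]$. Summation by parts bounds every partial sum of $\sum\Delta_j/\pi_j$ by $4\sigma$ in absolute value. This sum grows at expected rate $\pi_j\cdot\Delta_j/\pi_j=\Delta_j$. Consequently
$$\mathbf E\hat x=\mathbf E\int_0^1x^+\,d\tau=\mathbf E\tilde x.$$

*Part (c).* Just after an inspection, $|r_i|<R_i$. Before the next one, $r_i$ drifts by at most $8/\omega_i$. It also makes at most one jump, of size at most $8|A_{ij}|/\pi_j\le8/\omega_i$. By (3), we always have $|r_i|\le17R_i$.

Let $v_0,v_1,\dots$ be the values discarded by row $i$, followed by its final value. By construction, $(A\hat x-y)_i=\sum_lv_l$. The bound $|v_l|\le17\cdot2^{-l}\sigma/\alpha_i$ gives the first claim.

For the second claim, Cauchy–Schwarz gives $(\sum_lv_l)^2\le2\sum_l16^lv_l^2$. Row $i$ contributes at least $(\beta_i/\sigma)^2\sum_l16^lv_l^2$ to $\Phi+\Psi$, so the claim follows from (4).

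*Running time.* Give each column a clock of rate $1/\sigma$ and each row a clock of rate $\omega_i$. When the clock of row $i$ rings, select column $j$ with probability $|A_{ij}|$. This realizes the rates $\pi_j$. We keep an array containing $\omega_i$ copies of each $i$, and an alias table for each row. An event can then be generated in constant time.

Store each $r_i$ and each integral as a value, a slope and a timestamp. An update then takes time proportional to one plus the number of nonzeros in its column. For the periodic inspections, keep one list of rows for each power of two. Their schedules are nested, so the amortized cost per inspection is constant.

The expected work is thus $O(Z/\sigma+L\,\mathbf E\sum_i\alpha_i\omega_i)$, with the $\omega_i$ taken at time 1. A reset raises $\sum_i\alpha_i\omega_i$ by $3\alpha_i\omega_i$, which is at most $3\omega_i^2R_i^2/\sigma$ by (3). The final sum is therefore at most $(2\sum_i\alpha_i\beta_i+3\Psi)/\sigma$, and $\mathbf E\Psi\le W$. □

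## 5. THE SAMPLING AND CLEANUP ALGORITHMS

We obtain the hierarchy by repeatedly contracting random forests. For an edge $g$ of a rooted spanning forest $T$, let $S_g$ be the set of vertices below $g$. These sets form a laminar family, and $g$ is the only edge of $T$ in $\partial S_g$. For any edge $e$, put
$$P_T(e)=\{g\in T:e\in\partial S_g\}.$$
This is the path joining the ends of $e$ if they lie in one tree. Otherwise it is the union of their paths to the roots.

In this section $k$ is at least a sufficiently large constant $k_1$, and $z=k^{1/100}$. The parameter $\nu\ge1$ satisfies $k\nu=O(m)$. The losses in the next two lemmas depend only on $k$.

### 5.1 Shallow Forests

**LEMMA 5.** *Let $H$ be connected, with at most $2\nu$ vertices and $k\nu$ edges. Suppose its edge lengths are positive and within a factor $\mathrm{poly}(m)$ of each other. In time $O((|E(H)|+\log m)z^2)$ we can sample a rooted spanning forest $T$ of depth at most $z^2$. Its expected number of trees is at most $1+5\nu/z$, and every edge $e$ satisfies*
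$$\mathbf E\operatorname{len}(P_T(e))\le q\operatorname{len}(e),\qquad q=\exp\big(O(\sqrt{\log k}\,\log\log k)\big).$$

PROOF. Scale the least length to one, and set
$$\eta=\tfrac14e^{-\sqrt{\ln k}},\qquad R=\lceil2\ln k/\eta\rceil,\qquad Y=3R+1,\qquad I=\lceil2\sqrt{\ln k}\,\rceil .$$
Both $(1-\eta)^R$ and $(4\eta)^I$ are at most $k^{-2}$.

We maintain a partition of the vertices into rooted trees, each either *free* or *grounded*. Free trees have fewer than $z$ vertices, and initially all trees are free singletons. An edge is *settled* if its ends lie in one free tree, or if both lie in grounded trees. At the start of phase $i=0,1,\dots$, every vertex will be within tree distance $Y^i$ of its root.

In phase $i$, the unsettled edges of length at most $Y^i$ are *active*. Form an unweighted graph from them by contracting each free tree to a node and all grounded trees to a single ground node. Omit isolated nodes. Then proceed as follows.

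1. Each free node $u$ draws an independent shift $\xi_u\in\{0,\dots,R\}$, with $\Pr[\xi_u\ge j]=(1-\eta)^j$ for $j\le R$. The ground node has shift $R$.
2. The *owner* of a node $v$ is the node $u$ maximizing $\xi_u-\operatorname{dist}(u,v)$, with ties broken in a fixed order. The nodes on a shortest path from $v$ to its owner have the same owner. Breadth-first search therefore spans each owner's cell with depth at most $R$. Add these search edges to the forest.
3. The cell of the ground node extends the existing grounded trees. Every other cell becomes one tree, with its owner's root. Ground this tree if the owner has shift $R$ or the tree has at least $z$ vertices.
4. If an edge is still unsettled after $I$ active phases, ground the trees at its ends.

The new radius is at most $Y^i+3RY^i=Y^{i+1}$, as required. All edges are settled after $O(\log m)$ phases. Since $H$ is connected, either all trees are then grounded or there is only one tree.

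We claim that an active edge $vv'$ stays unsettled in a phase with probability at most $4\eta$. If it does, its ends have different owners, and one of these is a free node of shift less than $R$.

Fix a free node $u$ and all the other shifts. Then $u$ owns $v$ exactly when $\xi_u$ is at least some threshold $j\ge0$. If $\xi_u\ge j+2$, then $u$ also owns $v'$. Moreover,
$$\Pr\big[\xi_u\in\{j,j+1\},\ \xi_u<R\big]\le2\eta\Pr[\xi_u\ge j].$$
Averaging over the other shifts and summing over $u$ gives at most $2\eta$, since $v$ has only one owner. The same bound with the ends exchanged proves the claim.

If $e$ becomes settled in phase $i$, then $\operatorname{len}(P_T(e))\le2Y^{i+1}$. Let $i_0$ be the first phase with $Y^{i_0}\ge\operatorname{len}(e)$. Then
$$\mathbf E\operatorname{len}(P_T(e))\le\sum_{j<I}(4\eta)^j\cdot2Y^{i_0+j+1}\le2Y^2\operatorname{len}(e)\sum_{j<I}(4\eta Y)^j .$$
Since $4\eta Y=O(\log k)$, this gives the stated value of $q$.

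To bound the depth, call a maximal vertex set that was ever a free tree a *block*. The blocks partition the vertices into subtrees of size less than $z$, and they themselves form a rooted forest. Choose the least populated residue class of block depths modulo $z$. Detach its blocks from their parents, making their top vertices roots. The depth is now at most $z^2$. Paths within blocks are unchanged and paths to roots only get shorter, so the bounds on $P_T(e)$ remain valid.

Detaching creates at most $2\nu/z$ roots, and so does grounding by size. At most $2Ik\nu$ shifts are drawn, and each equals $R$ with probability at most $k^{-2}$. Step 4 creates at most $2\nu/k$ roots in expectation. The total is at most $5\nu/z$. Finally, each edge is active at most $I$ times, at a cost of $O(z)$ each time, which gives the running time. □

### 5.2 One Contraction

We next pack these forests so that no edge is heavily loaded on average. The packing needs many forests, so we compute it on a sample of the edges. The sample need not preserve all cuts. We discard the few forest edges whose cuts it underestimates.

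**LEMMA 6.** *Let $\Gamma$ be a contraction of $G$ with at most $\nu+1$ vertices and $k\nu$ edges. In expected time $O(m\log\log m)$ we can sample a rooted spanning forest $T$ of depth at most $z^2$ and a subset $K\subseteq T$ such that:*

*(a) $\Gamma/K$ has at most $\nu/\sqrt z+1$ vertices;*

*(b) $c(\partial S_g)\le k^2c_g$ for every $g\in K$;*

*(c) $\mathbf E[\mathbf 1_{g\in K}\,c(\partial S_g)]\le Q(k)c_g$ for every edge $g$, where $Q(k)=k^{o(1)}$.*

PROOF. Take the estimates of Lemma 1. Let $p_e=1$ on a fixed spanning tree, and let $p_e=\min(1,z^4c_e/\lambda_e)$ elsewhere. Put each edge in $H$ independently with probability $p_e$. Set $\hat c_e=c_e/p_e$ on $H$ and $\hat c_e=0$ outside $H$. Then $\sum_ep_e\le z^5\nu$ and $\hat c_e\le kc_e$.

*Few cuts are underestimated.* Call a forest edge $g$ *bad* if $c(\partial S_g)>2\hat c(\partial S_g)$. We show that, with probability at least $3/4$, every rooted spanning forest $T\subseteq H$ of depth at most $z^2$ has at most $\nu/z$ bad edges. The argument is a sample compression bound in the style of [LW86].

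Fix such a forest $T$ in $\Gamma$ and a set $X$ of $\lceil\nu/z\rceil$ of its edges. Condition on $T\subseteq H$. The variable
$$\sum_{g\in X}\frac{\hat c(\partial S_g)}{c(\partial S_g)}$$
has mean at least $|X|$. It is a sum of independent nonnegative contributions, one from each edge of $\Gamma$.

An edge lies in at most $2z^2$ of these cuts, each of capacity at least $\lambda_e$. If $p_e<1$, then $\hat c_e\le\lambda_e/z^4$. Hence each nonconstant contribution is at most $2/z^2$. By a Chernoff bound, all edges of $X$ are bad with probability at most $e^{-|X|z^2/16}\le e^{-\nu z/16}$.

The expected number of forests contained in $H$ is at most $\sum_{j\le\nu}(z^5\nu)^j/j!\le(ez^5)^\nu$. There are at most $8^\nu$ choices of the roots and of $X$. The failure probability is therefore at most $(8ez^5e^{-z/16})^\nu\le1/4$.

*Packing.* Start with weights $w_e=1$ on $H$, and perform $N=z^6$ rounds. In each round, draw a forest $T$ from Lemma 5 with lengths $w_e/\hat c_e$. For $g\in T$, put $\phi_g=\hat c(\partial S_g)/\hat c_g$. *Accept* $g$ if $\phi_g\le Nq$ and $w_g\le N$. In that case, multiply $w_g$ by $1+\phi_g/(Nq)$.

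Conditionally on $H$ and the earlier rounds, and with the weights taken at the start of the round,
$$\mathbf E\sum_{g\in T}w_g\phi_g=\mathbf E\sum_{e\in H}\hat c_e\operatorname{len}(P_T(e))\le q\sum_{e\in H}w_e .$$
The expected total weight thus never exceeds $(1+1/N)^Nz^5\nu\le3z^5\nu$. All weights are at least one. Each of the two acceptance tests therefore rejects at most $3z^5\nu/N=3\nu/z$ edges per round in expectation.

No weight exceeds $2N$, and $1+v\ge2^v$ on $[0,1]$. Hence, for each $g$,
$$\sum_{\text{rounds accepting }g}\phi_g\le Nq\log_2(2N).\tag{5}$$

Choose a round uniformly at random. Let $K$ consist of its accepted edges that are not bad. For $g\in K$ we have $c(\partial S_g)\le2Nq\hat c_g\le k^2c_g$, which is (b). By (5),
$$\mathbf E[\mathbf 1_{g\in K}\,c(\partial S_g)]\le p_g\cdot\frac{2c_g}{p_g}\,q\log_2(2N).$$

The number of vertices of $\Gamma/K$ is the number of trees of $T$ plus $|T\setminus K|$. Apart from one tree and the bad edges, this count has expectation at most $11\nu/z$. Markov's inequality and the bound on bad edges show that (a) holds with probability at least $1/2$. Repeat the whole construction until it does. This at most doubles the expectation above, so (c) holds with $Q(k)=4q\log_2(2N)$.

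The packing takes expected time $O(\nu z^{13}+z^8\log m)=O(m)$. The true cut capacities are needed only for the chosen forest. They are found in linear time by lowest common ancestor queries and subtree sums. □

### 5.3 The Hierarchy

> **Algorithm Sample**
>
> Set $G_0=G$. For $\ell=1,2,\dots$, define
> $$z_\ell=k_\ell^{1/100},\qquad\nu_\ell=k_1m/k_\ell,\qquad k_{\ell+1}=k_\ell\sqrt{z_\ell}.$$
> While $\nu_\ell\ge1$, apply Lemma 6 to $G_{\ell-1}$ with parameters $k_\ell,\nu_\ell$ to obtain $K_\ell$, and set $G_\ell=G_{\ell-1}/K_\ell$.
>
> The $\ell$th laminar family is $\{S_g:g\in K_\ell\}$.

PROOF OF LEMMA 2. By induction, $G_\ell$ has at most $\nu_{\ell+1}+1$ vertices. Since $k_{\ell+1}=k_\ell^{1.005}$, the algorithm ends after $L=O(\log\log m)$ levels with a single vertex. The union of the $K_\ell$ is thus a spanning tree. Level $\ell$ of the cut system has $O(m)$ nonzeros and $n_\ell=O(mz_\ell^{-98})$ rows.

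We have $\prod_{j\le\ell}k_j\le k_\ell^{201}$. As $Q(k)=k^{o(1)}$, a large enough constant $k_1$ ensures that
$$\prod_{j\le\ell}(1+Q(k_j))\le z_\ell,\qquad\sum_\ell3z_\ell^{-2}\le1.\tag{6}$$

We define $M$ by describing $u=M\rho$. Put $u_e=0$ off the spanning tree. For $\ell=L,\dots,1$ and $g\in K_\ell$, put
$$c_gu_g=c(\partial S_g)\rho_{S_g}+2\sum_{B\sim S_g}c(B)\rho_B+\sum_{e\in\partial S_g\setminus\{g\}}c_eu_e.\tag{7}$$
The tree edges in the last sum belong to later levels, so this is well defined.

Let $h$ be the unique routing of $d-\operatorname{div}x_E$ on the spanning tree. Its net flow across $\partial S_g$ equals the value of this demand on $S_g$. Fact 1(ii) and downward induction on the level give $|h|\le M|Ax-y|$. This is (b).

Next let $\rho$ be the indicator vector of the rows of level $\ell$. Then $u$ vanishes on later levels, and $u_g=3c(\partial S_g)/c_g$ on $K_\ell$. We claim that for $j\le\ell$, conditionally on the levels before $j$, every edge $e$ of $G_{j-1}$ satisfies
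$$\mathbf Eu_e\le U_j:=3\prod_{i=j}^\ell(1+Q(k_i)).$$

For $j=\ell$ this follows from Lemma 6(c). For smaller $j$, first condition on level $j$ as well. By induction, edges outside $K_j$ have expectation at most $U_{j+1}$. By (7), an edge $g\in K_j$ then has expectation at most $U_{j+1}c(\partial S_g)/c_g$. Averaging over level $j$ with Lemma 6(c) proves the claim. Taking $j=1$ and using (6), we get
$$\mathbf E\sum_{i\text{ of level }\ell}M_{ei}\le3z_\ell\qquad\text{for every }e.\tag{8}$$

For a row $i$ of level $\ell$, set
$$\mu_i=\sum_eM_{ei},\qquad\alpha_i=z_\ell^3,\qquad\beta_i=\alpha_i^3(1+\sqrt{\mu_i}).$$
Part (c) follows from (6), (8) and the definition of $\beta_i$.

An edge column has at most $2L$ nonzeros, and a bundle column of level $\ell$ has at most $z_\ell^2+1$. By Cauchy–Schwarz and (8), level $\ell$ contributes at most
$$z_\ell^{12}\big(n_\ell+\sqrt{3mz_\ell n_\ell}\,\big)=O(mz_\ell^{-36})$$
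to $\mathbf E\sum_i\alpha_i\beta_i$. This proves (a).

It remains to compute the $\mu_i$. Evaluating the last sum in (7) bundle by bundle, with the edges of $K_\ell$ omitted, expresses $M$ as a linear circuit of size $O(mL)$. Running this circuit backwards computes $M^T\mathbf 1$ in time $O(mL)$. □

### 5.4 The Cleanup

The first few levels also reduce the graph far enough for Corollary 1 to be applied in linear time.

PROOF OF LEMMA 4. Run Sample up to the first level $\ell$ with $k_{\ell+1}\ge\log^{2C}m$. Then $G_\ell$ has $O(m/\log^{2C}m)$ vertices, and
$$U=\prod_{j\le\ell}2k_j^2=\log^{O(1)}m .$$
Apply Corollary 1 to $G_\ell$. Form the cut system of the resulting family and the first $\ell$ families, for $d=b-\operatorname{div}f$. It has $O(m\log\log m)$ nonzeros, with $\log^{O(1)}m$ in each column.

Put $\delta=\epsilon/(12U\log^Cm)$. We will find $x$ with
$$\|f+x_E\|_\infty\le a\qquad\text{and}\qquad\|Ax-y\|_\infty\le\delta .$$

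First we shorten the equations. Place a balanced binary tree over the nonzeros of each row $i$. The leaf for column $j$ has value $\operatorname{sign}(A_{ij})x_j$ and weight $|A_{ij}|$. An internal node has the total weight of its children, and a new variable that is required to equal their weighted average. The value at the root is required to equal $y_i$.

Each new equation has at most three variables, and its coefficient vector has squared norm at most two. If all of them hold within a suitable $\delta'=\delta/O(\log m)$, then the original rows hold within $\delta$. By Fact 1 and convexity, the point of $\mathfrak F_a$ nearest to $f$ gives an exact solution of squared norm at most $\operatorname{dist}(f,\mathfrak F_a)^2\log^{O(1)}m$.

Now apply the relaxation method [Agm54, MS54], starting from zero. While some equation is violated by more than $\delta'$, project onto its hyperplane. Then clip each changed edge variable to $[-a-f_e,a-f_e]$. The projection reduces the squared distance to the exact solution by at least $\delta'^2/2$, and clipping does not increase it. Keeping a list of violated equations costs $\log^{O(1)}m$ per step. The method thus stops within the claimed time.

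By Fact 1, the remaining demand $d-\operatorname{div}x_E$ has imbalance at most $3\delta$ on all our sets. Corollary 1 routes it in $G_\ell$ with congestion $3\delta\log^Cm$.

Undo the contractions one at a time. At level $j$, put zero flow on the deleted loops, and use the unique flow on the forest $K_j$ that completes the routing. Suppose the congestion so far is at most $\theta$, where $\theta\ge3\delta$. Conservation across $S_g$ bounds the flow on $g\in K_j$ by $2\theta c(\partial S_g)$. By Lemma 6(b), the new congestion is at most $2k_j^2\theta$.

The final routing therefore has congestion at most $3\delta U\log^Cm=\epsilon/4$. Add it to $f+x_E$. The attempt succeeds with probability at least $1/2$. We check the result and repeat if necessary. □

## 6. THE ALGORITHM FOR DENSER GRAPHS

If the graph already has few vertices relative to its edges, no random hierarchy is needed. One call to Project suffices.

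**THEOREM 4.** *Under the hypotheses of Theorem 3, with $F$ supplied, a feasible $st$-flow of value at least $(1-\epsilon)F$ can be found in expected time $O((m+n\log^{O(1)}m)/\epsilon)$, where $n$ is the number of vertices.*

PROOF. Perform step 1 of Maxflow, and apply Corollary 1 to the whole graph. Run Project on the resulting cut system for $b$, with
$$I_j=[-1,1],\qquad L=1,\qquad\kappa=0,\qquad\alpha_i=2\log^Cm,\qquad\beta_i=\alpha_i^3,\qquad\sigma=\epsilon/110 .$$
Fact 1 gives $W\le3m$. There are $n\log^{O(1)}m$ rows and $O(m)+n\log^{O(1)}m$ nonzeros, so Lemma 3 gives the running time.

The vector $\hat x_E$ has congestion at most $1+4\sigma$. The remaining demand has imbalance at most $51\sigma/\log^Cm$ on each set of the family, so Corollary 1 routes it with congestion $51\sigma$. The sum routes $b$ with congestion at most $1+\epsilon/2$. Check this, repeat on failure, and rescale as in Maxflow. □

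## 7. DISCUSSION AND CONCLUSION

For constant $\epsilon$, Theorem 3 is within a factor $O((\log\log m)^3)$ of the cost of reading the input. One factor of $\log\log m$ counts the levels of a hierarchy, and one counts the rounds. The third comes from dividing the permitted capacity violation among the rounds. We do not know whether $O(m/\epsilon)$ is attainable on all graphs. The squared distance falls geometrically, so one might hope to make later rounds cheaper. The obstacle is that building a fresh hierarchy reads every edge.

The result has other limitations. The constant $k_1$ is enormous, and we have not analyzed finite precision. The algorithm does not return a cut, which is why Corollary 2 is a Monte Carlo statement. It would also be interesting to combine a $\mathrm{poly}(\log\log m)$ overhead with a polylogarithmic dependence on $1/\epsilon$. That would interpolate between Theorem 3 and the exact algorithm of [Wic26].
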